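# Synchronization and chaos in Markov chain Monte Carlo via iterated random functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovic and Sepehri (2017) built a sampler out of independent random maps. We ask whether those maps contract, so that two runs driven by the same random numbers merge. They do for every Gaussian target. For smooth, strongly log-concave targets with i.i.d. coordinates in high dimension, they do whenever the condition number is at most $8+3\sqrt7\approx15.94$, and this constant is sharp.

For every larger condition number there are targets on which the sampler is chaotic. No two runs from distinct points merge, the backward iterations fail to converge, and the number of positive Lyapunov exponents tends to infinity with the dimension. We compute the limit of the leading exponents in this regime from a one-dimensional Feynman–Kac formula.

## 1 Introduction

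Writing a Markov chain as $x_n=f_{\theta_n}(x_{n-1})$, with i.i.d. parameters $\theta_n$, couples all its starting points at once. If the maps contract on average, the forward iterations $F_n=f_{\theta_n}\circ\dots\circ f_{\theta_1}$ bring any two points together. The backward iterations $\tilde F_n=f_{\theta_1}\circ\dots\circ f_{\theta_n}$ then converge to an exact draw from the stationary law (Diaconis and Freedman, 1999).

Markovic and Sepehri (2017) use this language to define a sampler for $\pi\propto e^{-U}$ on $\mathbb R^d$. With $\theta=(V,v)$ uniform on $(0,1)\times\mathbb S^{d-1}$, their map is
$$f_\theta(x)=x+\frac\tau2v,\qquad \tau=\min\Big\{t\ge0:\int_0^t\big(v\cdot\nabla U(x+sv)\big)_+ds\ge-\log V\Big\}.\tag{1}$$
They prove that $\pi$ is invariant. Whether the maps contract does not seem to have been asked.

For convex $U$ one might expect that they do. Every step shrinks volume, and its derivative is nonexpansive in the norm given by the Hessian averaged along the step. That norm, however, changes from one step to the next. We show that the changes can outweigh the contraction, and we find when this happens for targets $U(x)=\sum_iu(x_i)$ with $d$ large.

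A heuristic explains the threshold. Normalize $u''$ to have mean one and put $H=\nabla^2U(x)$. One step changes the squared length of a generic tangent vector $\delta$ on average by about
$$\frac1d\Big(-\frac34\,\delta^TH\delta+\frac16\,|H\delta|^2\Big).$$
If the coordinates of $\delta$ are unrelated to the entries of $H$, this is positive when the mean of $(u'')^2$ exceeds $9/2$. With condition number $\kappa$ that mean can approach $(1+\kappa)^2/(4\kappa)$, which equals $9/2$ at $\kappa=8+3\sqrt7$. In fact $\delta$ and $H$ are dependent. Theorem 8 accounts for the dependence exactly, and Theorem 10 deduces that the threshold is correct.

Common random numbers are known to contract Hamiltonian Monte Carlo, with short enough trajectories, on all smooth strongly log-concave targets (Mangoubi and Smith, 2017). The closest positive result to ours is that of Bou-Rabee, Eberle and Oberdörster (2024), who prove contraction for exact hit-and-run on Gaussian targets. The closest negative result is that of Papp and Sherlock (2022). They show that common random numbers fail for high-dimensional random walk Metropolis, because one copy can accept while the other rejects. The maps (1) have no rejections and are diffeomorphisms, so the failure found here has a different cause. Bernard, Chanal and Krauth (2010) study chaotic couplings in statistical physics, and Doukhan and Truquet (2026) give ergodic autoregressions that do not synchronize. Our asymptotic regime is that of Roberts, Gelman and Gilks (1997) and Jourdain, Lelièvre and Miasojedow (2015), but we follow the derivative of the chain along with the chain.

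### 1.1 Outline of the paper

Section 2 differentiates the maps and treats two examples. Section 3 shows that, in any fixed dimension, the sign of the top Lyapunov exponent decides between synchronization and chaos. Section 4 computes the exponents in high dimension, using a one-step estimate proved in Appendix A. Section 5 derives the threshold.

## 2 The random maps

Throughout, $U$ is $C^2$ and $m\,\mathrm{Id}\preceq\nabla^2U\preceq M\,\mathrm{Id}$ with $m>0$. In Sections 2 and 3 we place the minimum at the origin and take $U(0)=0$.

Put $E=-\log V$ and $\Phi(t)=U(x+tv)$, and let $t_*$ minimize $\Phi$ on $[0,\infty)$. Then $\tau$ is the solution of
$$\Phi(\tau)-\Phi(t_*)=E,\qquad\tau>t_*.\tag{2}$$
This makes sense for all $v\ne0$, and $\tau v$ depends on $v$ only through its direction. Define
$$\bar H=\frac1{\tau-t_*}\int_{t_*}^\tau\nabla^2U(x+tv)\,dt,\qquad\beta=\frac{\tau-t_*}{2\Phi'(\tau)},\qquad c=\beta\,v^T\bar Hv=\frac12\Big(1-\frac{\Phi'(0)_+}{\Phi'(\tau)}\Big).$$
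Thus $0<c\le1/2$, with equality unless $v$ points uphill.

**Lemma 1.** *We have*
$$Df_\theta(x)=\mathrm{Id}-\beta\,vv^T\bar H,\qquad\nabla_v(\tau/2)=-\beta\big(\nabla U(x+\tau v)+t_*\bar Hv\big).\tag{3}$$
*The map $f_\theta$ is a $C^1$ diffeomorphism, and both it and its inverse are $2\sqrt{M/m}$-Lipschitz.*

**Proof.** The minimizer $t_*$ is unique and continuous in $(x,v)$. By the envelope theorem $\Phi(t_*)$ is $C^1$, with gradients $\nabla U(x+t_*v)$ in $x$ and $t_*\nabla U(x+t_*v)$ in $v$. Differentiating (2) implicitly and using $\nabla U(x+\tau v)-\nabla U(x+t_*v)=(\tau-t_*)\bar Hv$ gives (3).

The matrix $Df_\theta(x)$ is self-adjoint for the inner product defined by $\bar H$, with eigenvalues $1,\dots,1,1-c$. So it and its inverse have norm at most $2\sqrt{M/m}$. Hadamard's global inverse function theorem finishes the proof. ∎

**Lemma 2.** *The kernel $K(x,\cdot)$ of the chain is absolutely continuous, and is continuous in $x$ in total variation. Its density $k(x,y)$ is positive exactly on the open set*
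$$\mathcal O=\{(x,y):(y-x)\cdot\nabla U(2y-x)>0\}.$$
*From every starting point, the chain and its $N$-step skeletons converge to $\pi$ in total variation and obey the law of large numbers.*

**Proof.** Given $v$, the density of $\tau$ is $\Phi'(t)_+e^{-\Phi(t)+\Phi(t_*)}$. Polar coordinates give a density $k$ that is continuous off the diagonal and positive exactly on $\mathcal O$. Scheffé's lemma gives continuity in total variation.

The set $\mathcal O$ contains $(x,0)$ and $(0,x)$ for all $x\neq0$. Hence the two-step density from any point is positive at every $y\ne0$, and the chain is irreducible and aperiodic. A $\pi$-invariant irreducible kernel with $K(x,\cdot)\ll\pi$ for all $x$ is Harris recurrent (Tierney, 1994, Corollary 1). The last claim follows. ∎

Let $X_0\sim\pi$, $X_n=F_n(X_0)$ and $J_n=DF_n(X_0)$. The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ are the constants defined by
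$$\lambda_1+\dots+\lambda_k=\lim_{n\to\infty} n^{-1}\log\|\wedge^kJ_n\|\qquad\text{a.s. and in }L^1.$$

**Example 3 (One dimension).** In every dimension $\lambda_1+\dots+\lambda_d=\mathbb E\log(1-c)<0$. In particular $\lambda_1<0$ when $d=1$.

**Example 4 (Gaussian distribution).** Let $U(x)=x^THx/2$ and $|\delta|_H^2=\delta^TH\delta$. We adapt the projection argument of Bou-Rabee et al. (2024). By (3),
$$|Df_\theta(x)\delta|_H^2=|\delta|_H^2-c(2-c)\frac{(v^TH\delta)^2}{v^THv}.$$
At least one of the directions $\pm v$ has $c=1/2$. The expectation is therefore at most $(1-\frac{3m}{8Md})|\delta|_H^2$, and $\lambda_1<0$ whatever the covariance.

## 3 The sign of the top exponent

For general random maps the sign of $\lambda_1$ does not decide whether runs merge (Scheutzow and Vorkastner, 2017). For the maps (1) it does. The arguments of this section follow a known pattern; see Baxendale (1991), Newman (2014) and Flandoli, Gess and Scheutzow (2017).

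Put $\delta_n=J_n\delta_0$. The chain $(X_n,\delta_n/|\delta_n|)$ is Feller and its laws are tight, so it has a stationary law. Every such law $\nu$ has first marginal $\pi$. Define
$$\lambda(\nu)=\int\mathbb E\log|Df_\theta(x)\delta|\,\nu(dx,d\delta).$$

**Lemma 5.** *Every stationary law $\nu$ has $\lambda(\nu)=\lambda_1$.*

**Proof.** We use the invariant subspace argument of Furstenberg and Kifer (1983). We may assume that $\nu$ is ergodic. Let $\mathcal L(x)\neq\{0\}$ be the span of the support of the conditional law of $\delta$ given $x$. Stationarity gives $J_1\mathcal L(X_0)\subset\mathcal L(X_1)$ a.s. The two dimensions have the same law, so equality holds.

A pair $(x,y)\in\mathcal O$ determines the $\theta$ with $f_\theta(x)=y$, and $J(x,y)=Df_\theta(x)$ is continuous on $\mathcal O$. Thus
$$J(x,y)\mathcal L(x)=\mathcal L(y)\quad\text{for almost all }(x,y)\in\mathcal O.\tag{4}$$
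Choose $x_0\ne0$ for which (4) holds for almost every $y$ with $(x_0,y)\in\mathcal O$. Since $(x_0,0)\in\mathcal O$, the map $y\mapsto J(x_0,y)\mathcal L(x_0)$ is a continuous version of $\mathcal L$ on a ball $\mathcal N$ around $0$. For this version, (4) holds everywhere on $\mathcal O\cap\mathcal N^2$.

Take $x=0$ and $y=rv$, and let $r\downarrow0$. With $H_0=\nabla^2U(0)$, we find that $\mathcal L(0)$ is invariant under $\mathrm{Id}-vv^TH_0/(2v^TH_0v)$. So it contains every $v$ that is not $H_0$-orthogonal to it. Such $v$ are dense. Hence $\mathcal L=\mathbb R^d$ at $0$, and therefore on $\mathcal N$.

By the ergodic theorem, for almost every $x\in\mathcal N$ there is now a basis of vectors that a.s. grow at rate $\lambda(\nu)$. Then $\|J_n\|$ grows at that rate too. ∎

**Theorem 6.**

(i) *If $\lambda_1<0$, the sampler **synchronizes**. That is, for all $x,y$, a.s. $|F_n(x)-F_n(y)|\to0$ exponentially fast. Moreover $\tilde F_n(x)$ converges in probability to a limit that has law $\pi$ and does not depend on $x$.*

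(ii) *If $\lambda_1>0$, the sampler is **chaotic**. That is, there is $\epsilon>0$ such that for all $x\ne y$, a.s.,*
$$\liminf_{n\to\infty}\frac1n\#\{j\le n:|F_j(x)-F_j(y)|>\epsilon\}\ge\epsilon.\tag{5}$$
*Moreover there is no $x$ for which $\tilde F_n(x)$ converges in probability.*

**Proof.** (i) Let $q(x,y)$ be the probability that the two runs merge exponentially fast.

We first bound $q$ near the origin. By bounded convergence there are $N$ and $\epsilon$ such that $\log\sup_{|y-X_0|\le\epsilon}\|DF_N(y)\|$ has negative mean. Form the same variable for each block of $N$ steps. By the ergodic theorem the partial sums tend to $-\infty$ at a linear rate, so their supremum $\Sigma\ge0$ is finite. By induction over blocks, every run started within $\epsilon e^{-\Sigma}$ of $X_0$ approaches $X_n$ exponentially fast.

As $x,y\to0$, the distance $|F_1(x)-F_1(y)|$ tends to zero uniformly in $\theta_1$. The law of $F_1(x)$ tends in total variation to $K(0,\cdot)\ll\pi$. Applying the previous paragraph from time one gives $q(x,y)\to1$.

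Next we move an arbitrary pair near the origin. As $V\uparrow1$, $f_\theta(x)$ tends uniformly to $x+t_*v/2$. By convexity and the upper Hessian bound,
$$\Phi(t_*/2)\le\tfrac12\big(\Phi(0)+\Phi(t_*)\big)\le\Phi(0)-\Phi'(0)_-^2/(4M).$$
Since $|\nabla U|^2\ge2mU$, the average of the right side over $v$ is at most $(1-\frac m{4Md})U(x)$. So some finite sequence of these limiting maps takes both given points into any prescribed ball around $0$. By continuity, the true maps do so with probability bounded below on a neighbourhood of the pair. Hence $q$ is bounded away from zero on compact sets.

The laws of $(F_n(x),F_n(y))$ are tight, so a.s. the pair visits some compact set infinitely often. By Lévy's zero–one law, $q(F_n(x),F_n(y))$ converges a.s. to the indicator of merging. Therefore $q\equiv1$.

Finally,
$$|\tilde F_{n+j}(x)-\tilde F_n(x)|\overset{\text{law}}=|F_n(Y)-F_n(x)|,\qquad Y\sim K^j(x,\cdot)\text{ independent of }F_n.\tag{6}$$
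The laws $K^j(x,\cdot)$ converge in total variation, so the right side tends to zero in probability, uniformly in $j$. Thus $\tilde F_n(x)$ is Cauchy in probability. Its limit has law $\pi$ by Lemma 2, and does not depend on $x$ because $q\equiv1$.

(ii) Let $G_N(x)=\min_{|\delta|=1}\mathbb E\log|DF_N(x)\delta|$. Start from $X_0\sim\pi$ with $\delta_0$ a measurable minimizer, and average the laws of $(X_n,\delta_n/|\delta_n|)$ over $n<N$. These averages are tight, and their limit points are stationary. Lemma 5 gives $\pi(G_N)/N\to\lambda_1$. Fix $N$ with $\pi(G_N)>0$, and put
$$G^\epsilon(x)=\inf_{0<|y-x|\le\epsilon}\mathbb E\log\frac{|F_N(y)-F_N(x)|}{|y-x|}.$$
The logarithm is bounded in absolute value by $C=N\log(2\sqrt{M/m})$. By differentiability and bounded convergence, $G^\epsilon\to G_N$ pointwise as $\epsilon\to0$. Fix $\epsilon$ with $\pi(G^\epsilon)>0$.

Let $r_j=|F_{jN}(x)-F_{jN}(y)|$. The increments of $\log r_j$ are bounded, and their conditional means are at least
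$$G^\epsilon(F_{jN}(x))-2C\,\mathbf 1\{r_j>\epsilon\}.$$
The law of large numbers for the function $|\cdot|$ along each run shows that $\limsup j^{-1}\log r_j\le0$. By Lemma 2 and the strong law for bounded martingale differences, the set $\{j:r_j>\epsilon\}$ has lower density at least $\pi(G^\epsilon)/(2C)$. Decreasing $\epsilon$ gives (5).

By (5) and Fatou's lemma, the right side of (6) with $j=1$ does not tend to zero in probability. ∎

**Remark 7.** In case (ii), no metric generating the usual topology can satisfy the average contraction condition $\mathbb E\log\mathrm{Lip}(f_\theta)<0$ of Diaconis and Freedman (1999). Together with tightness, that condition would force $|F_n(x)-F_n(y)|\to0$ in probability.

## 4 Lyapunov exponents in high dimension

### 4.1 The limit

Call $u\in C^4(\mathbb R)$ *admissible* if $h=u''$ satisfies $0<m=\inf h\le M=\sup h<\infty$ and $h',h''$ are bounded. Let $\mu\propto e^{-u}$ and $\pi=\mu^{\otimes d}$. Let $(Y_t)$ be the stationary diffusion with generator $L\phi=\phi''-u'\phi'$. With $\bar h=\mu(h)$, define
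$$R(\ell)=\frac4{9\bar h}\int_0^\infty e^{-16\bar h\ell t/3}\;\mathbb E\Big[h(Y_t)^2\,e^{-2\int_0^th(Y_s)ds}\Big]dt,\qquad\ell>-\frac{3m}{8\bar h}.$$
This function is continuous and decreases strictly to zero.

**Theorem 8.** *Let $u$ be admissible and let $d\to\infty$.*

(i) *If $R(0)<1$, then $\limsup d\lambda_1<0$.*

(ii) *If $R(0)\ge1$, let $\Lambda\ge0$ solve $R(\Lambda)=1$. Then $d\lambda_r\to\Lambda$ for every fixed $r$.*

A dilation conjugates the maps and leaves $R$ unchanged. So we assume $\bar h=1$, and then $\mu(u'^2)=1$ by integration by parts. Write
$$a=\tfrac38,\qquad b=\tfrac16,\qquad\gamma=a(1-a)m,\qquad\varepsilon=d^{-1/4}.$$

The proof follows a weighted squared length of $\delta_n$. Two things disturb its evolution. The vector may concentrate on a few coordinates, and we handle this by giving those coordinates a constant weight. It may also correlate with vectors of the form $(\phi(x_i))_{i\le d}$. We show that these correlations decay and that, up to a small error, only finitely many of them matter.

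### 4.2 One step

Let $\mathcal C$ be the class of $\phi\in C^3(\mathbb R)$ for which $\phi,\phi',\phi'',\phi'''$ and $u'\phi'$ are bounded.

*The weight.* For $\ell>-am$, the Feynman–Kac formula gives a solution $w$ of
$$aLw-2ahw+bh^2=2\ell w\tag{7}$$
that is bounded above and away from zero and has $\mu(w)=R(\ell)$. We claim that $w\in\mathcal C$. Suppose that $\phi$ and $L\phi$ are bounded. Since $(e^{-u}\phi')'=e^{-u}L\phi$, the function $e^{-u}\phi'$ has limits at $\pm\infty$, and they vanish because $\phi$ is bounded. Integrating from $\pm\infty$ towards the mode and using convexity gives $|u'\phi'|\le\sup|L\phi|$. Hence $\phi'$ and $\phi''$ are bounded. Apply this to $w$, and then to $w'$, for which $Lw'=(Lw)'+hw'$.

*The correlations.* The operator $S=h-L\ge m$ on $L^2(\mu)$ is unitarily equivalent to $-\partial^2+u'^2/4+h/2$. So it is self-adjoint with compact inverse, and $C_c^\infty$ is a core. Let $\Pi$ be the orthogonal projection onto the unit vector $u'$. Since $Su'=2u'h-h'$, we can define
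$$\mathcal B\phi=a(L\phi-h\phi)+a^2\mu(u'\phi)(2u'h-h')=-aS(\mathrm{Id}-a\Pi)\phi.$$
With $P=(\mathrm{Id}-a\Pi)^{1/2}$, the operator $P\mathcal BP^{-1}=-aPSP$ is self-adjoint, has compact inverse, and is at most $-\gamma$. So there are functions $\phi_1,\phi_2,\dots$ with dense span in $L^2(\mu)$ such that
$$\mathcal B\phi_j=-\gamma_j\phi_j,\qquad\gamma_j\ge\gamma.\tag{8}$$

*Typical points.* Let $\mu_x$ be the empirical law of the coordinates of $x$. Call $x$ *typical* if $|\mu_x(\phi)-\mu(\phi)|\le\varepsilon$ for $\phi=u'^2$, for $\phi=u'^4$, and for every 1-Lipschitz $\phi$. Under $\pi$, these three discrepancies are $O(d^{-1/2})$ in every $L^p$, by the Marcinkiewicz–Zygmund inequality. For the third, write the supremum as $\int|\mu_x(-\infty,y]-\mu(-\infty,y]|\,dy$ and use Minkowski's inequality first. Hence atypical points have probability $O(d^{-p})$ for every $p$.

Fix a constant $\eta>0$ and a set $I$ of at most $\sqrt d$ indices. Put $W_i=w$ for $i\notin I$ and $W_i\equiv\eta$ for $i\in I$. Define the following functions of $(x,\delta)$:
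$$Q=\sum_iW_i(x_i)\delta_i^2,\qquad\Gamma=\sum_{i\notin I}\delta_i^4,\qquad A(\phi)=\frac1{\sqrt d}\sum_i\phi(x_i)\delta_i,\qquad\Omega=|A(u'h)|+|A(h')|.$$
Let $\Delta$ denote the change under $(x,\delta)\mapsto(f_\theta(x),Df_\theta(x)\delta)$. Write $O_*(r)$ for a random variable whose $L^p$ norm, for each fixed $p$, is $O(r)$ as $d\to\infty$.

**Lemma 9.** *Let $\phi\in\mathcal C$. Uniformly over typical $x$, unit vectors $\delta$ and sets $I$:*

(a) $\Delta|\delta|^2=O_*(1/d)$.

(b) $\Delta A(\phi)=O_*(1/d)$ *and* $d\,\mathbb E\Delta A(\phi)=A(\mathcal B\phi)+O(\varepsilon)$.

(c) $d\,\mathbb E\Delta\Gamma\le C\varepsilon$.

(d) $\mathbb E(\Delta Q)^2\le C(\Gamma/d+1/d^2)$ *and*
$$d\,\mathbb E\Delta Q=\sum_i\delta_i^2\big(aLW_i-2ahW_i+b\mu(w)h^2\big)(x_i)+O(\Omega+\varepsilon).$$

Appendix A contains the proof. The estimates extend to all $\delta$ by homogeneity.

### 4.3 Many steps

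**Proof of Theorem 8.** Fix an integer $T$ and put $N=Td$. For each $d$, let $X_0\sim\pi$ and let $\delta_0$ be any random unit vector, with all time-zero data independent of $\theta_1,\theta_2,\dots$. A subscript $n$ denotes evaluation at $(X_n,\delta_n)$.

Let $\zeta$ be the first time at which $X_n$ is atypical. By stationarity, $\mathbb P(\zeta\le N)=O(d^{-2})$. For a variable $G_n$ observed at time $n$, write $\|G_n\|_p=\mathbb E[|G_n|^p;\zeta>n]^{1/p}$. Lemma 9(a) gives $\|\delta_n\|_4\le C_T$ for $n\le N$.

*Step 1: the correlations decay.* For $\phi\in C_c^\infty$, Lemma 9(b) gives
$$\max_{n\le N}\Big\|A_n(\phi)-A_0(\phi)-\frac1d\sum_{k<n}A_k(\mathcal B\phi)\Big\|_{4/3}\to0.\tag{9}$$
Indeed, the martingale part stopped at $\zeta$ has variance $O(N/d^2)$, and the drift errors add up to $O(\varepsilon)$.

For any $\phi\in L^2(\mu)$ we have
$$|A_n(\phi)|\le|\delta_n|\,\mu_{X_n}(\phi^2)^{1/2}.\tag{10}$$
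By Hölder's inequality, $\|A_n(\phi)\|_{4/3}\le C_T\|\phi\|_{L^2(\mu)}$. Since $C_c^\infty$ is a core, (9) extends to the domain of $\mathcal B$. By (8) and Gronwall's lemma,
$$\max_{n\le N}\|A_n(\phi_j)-e^{-\gamma_jn/d}A_0(\phi_j)\|_{4/3}\to0.$$

Given $\alpha>0$, choose $j_0$ such that $u'h$ and $h'$ are within $L^2(\mu)$-distance $\alpha$ of the span of $\phi_1,\dots,\phi_{j_0}$. Apply (10) to the two remainders. By the law of large numbers, the last factor in (10) tends to $\|\phi\|_{L^2(\mu)}$ in $L^2$. Multiplying by $|\delta_n|$ and using Young's inequality, we get
$$\Omega_n|\delta_n|\le3\alpha|\delta_n|^2+C_\alpha e^{-2\gamma n/d}\sum_{j\le j_0}A_0(\phi_j)^2+r_n,\qquad\max_{n\le N}\|r_n\|_1\to0.\tag{11}$$
Neither $j_0$ nor $C_\alpha$ depends on $T$. Below, $C$ depends on neither $T$ nor $\alpha$.

*Step 2: the upper bound.* Let $\ell>-\gamma$ satisfy $R(\ell)\le1$, and take $I=\emptyset$. By (7), the sum in Lemma 9(d) is at most $2\ell Q$. Also, $Q$ is comparable to $|\delta|^2$, and $\mathbb EA_0(\phi_j)^2\le\mu(\phi_j^2)$. So by (11), $q_n=\|Q_n\|_1$ satisfies
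$$q_{n+1}\le\Big(1+\frac{2\ell+C\alpha}d\Big)q_n+\frac{C_\alpha e^{-2\gamma n/d}+o(1)}d.$$
Since $\ell>-\gamma$, it follows that $\limsup_dq_N\le C'_\alpha e^{(2\ell+C\alpha)T}$, with $C'_\alpha$ independent of $T$.

Give $(X_0,\delta_0)$ a stationary law. Then $N\lambda_1=\mathbb E\log|\delta_N|$ by Lemma 5. The event $\{\zeta\le N\}$ contributes $o(1)$ to this expectation, because $|\log|\delta_N||\le CN$. Jensen's inequality on its complement gives
$$\limsup_d d\lambda_1\le\ell+C\alpha+C''_\alpha/T.$$
Let $T\to\infty$ and then $\alpha\to0$. If $R(0)<1$ we can take $\ell<0$, which proves (i). In case (ii) we obtain $\limsup d\lambda_1\le\Lambda$.

*Step 3: uncorrelated vectors grow.* Now take $\ell=\Lambda$, so that $\mu(w)=1$. Choose
$$\eta=\frac{bm^2}{2aM+2\Lambda},\qquad I=\{i:\delta_{0,i}^2>d^{-1/2}\}.$$
The sum in Lemma 9(d) is then at least $2\Lambda Q$. This follows from (7) for $i\notin I$, and from the choice of $\eta$ for $i\in I$. Since $\Gamma_0\le d^{-1/2}$, Lemma 9(c) gives $\|\Gamma_n\|_1\le C_T\varepsilon$ for $n\le N$. By Lemma 9(d), the martingale increments of $Q_n$ before time $N\wedge\zeta$ have total variance $O(\varepsilon)$.

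Suppose that
$$A_0(\phi_1)=\dots=A_0(\phi_{j_0})=0.\tag{12}$$
By (11), the drift of $Q_n$ is at least $2(\Lambda-C\alpha)Q_n/d$, up to errors whose absolute values have a sum tending to zero in probability. Hence
$$\big(1+2(\Lambda-C\alpha)/d\big)^{-N}Q_N\ge Q_0-o_{\mathbb P}(1).$$
So there is $c_1>0$, independent of $T$, such that
$$\mathbb P\big(|\delta_N|\ge c_1e^{(\Lambda-C\alpha)T}\big)\to1.\tag{13}$$

*Step 4: volumes grow.* A stationary vector need not satisfy (12), but every large subspace contains many vectors that do. Fix $k>j_0$. The chain $(X_n,J_n\mathcal V)$ on points and $k$-dimensional subspaces has a stationary law, again by the Feller property and tightness. Start from that law, and let $\mathrm{vol}_n$ be the factor by which $J_n$ multiplies volume in $\mathcal V$. Then $\mathbb E\log\mathrm{vol}_n$ is linear in $n$, and $\mathrm{vol}_n\le\|\wedge^kJ_n\|$. Therefore
$$\mathbb E\log\mathrm{vol}_N\le N(\lambda_1+\dots+\lambda_k).\tag{14}$$

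By (3), a step in the unit direction $v$ does not change projections onto $v^\perp$. It therefore multiplies volume by at least $(1-|v_\parallel|^2)^{1/2}$, where $v_\parallel$ is the projection of $v$ onto the current subspace. The successive values of $|v_\parallel|^2$ are i.i.d. $\mathrm{Beta}(k/2,(d-k)/2)$. So $\log\mathrm{vol}_N$ is bounded below by a sum that tends to $-kT/2$ in $L^2$, and its negative part is uniformly integrable. The same bound with $k=1$ shows that, for any choice of $\delta_0$,
$$\mathbb P(|\delta_N|\ge e^{-T})\to1.\tag{15}$$

Choose at time zero a subspace $\mathcal V'\subset\mathcal V$ of dimension $k-j_0$ on which (12) holds. The norm of $J_N|_{\mathcal V}$ is bounded in probability, because $\|\delta_N\|_4\le C_T$ for each vector of an orthonormal basis. We may therefore apply (13) and (15) to fine nets of the unit spheres of $\mathcal V'$ and $\mathcal V$, with sizes independent of $d$. With probability tending to one, all $k$ singular values of $J_N|_{\mathcal V}$ are at least $e^{-T}/2$, and $k-j_0$ of them are at least $c_1e^{(\Lambda-C\alpha)T}/2$. Insert this in (14), divide by $T$ and let $T\to\infty$:
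$$\liminf_d\,d(\lambda_1+\dots+\lambda_k)\ge(k-j_0)(\Lambda-C\alpha)-j_0.$$
For $k\ge r$ the sum is at most $(r-1)\lambda_1+(k-r+1)\lambda_r$, and Step 2 bounds $d\lambda_1$ from above. Letting $k\to\infty$ and then $\alpha\to0$ gives $\liminf d\lambda_r\ge\Lambda$. ∎

## 5 The threshold

**Theorem 10.** *Let $\kappa_*=8+3\sqrt7$.*

(i) *If $u$ is admissible and $M/m\le\kappa_*$, the sampler for $\mu^{\otimes d}$ synchronizes for all sufficiently large $d$.*

(ii) *For every $\kappa>\kappa_*$ there is an admissible $u$ with $M/m\le\kappa$ such that the sampler is chaotic for all sufficiently large $d$. The number of its positive Lyapunov exponents tends to infinity with $d$.*

**Proof.** By Theorems 6 and 8, it suffices to compare $R(0)$ with $1$. Let $\psi=(2h-L)^{-1}1$, which is positive. Since $L$ is self-adjoint,
$$R(0)=\frac4{9\bar h}\,\mu(h^2\psi).\tag{16}$$

(i) Normalize $\bar h=1$ and put $\kappa=M/m$. Integrating $(2h-L)\psi=1$ gives $\mu(h\psi)=1/2$. The Cauchy–Schwarz inequality in $L^2(\mu)$ gives
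$$1\le\langle1,(2h-L)1\rangle\,\langle1,(2h-L)^{-1}1\rangle=2\mu(\psi).$$
As in the proof of Kantorovich's inequality, we use $h^2\le(M+m)h-Mm$. This yields
$$R(0)\le\frac29(M+m-Mm)=\frac29\big((1+\kappa)m-\kappa m^2\big)\le\frac{(1+\kappa)^2}{18\kappa}\le1.$$
The first inequality is strict unless $h$ takes only the values $m$ and $M$. In that case $h$ is constant by continuity, and $R(0)=2/9$. So $R(0)<1$ in all cases.

(ii) Put $m_0=(1+\kappa)/(2\kappa)$ and $M_0=(1+\kappa)/2$. A variable with values in $\{m_0,M_0\}$ and mean one has second moment $(1+\kappa)^2/(4\kappa)>9/2$. Mollifying a step function gives a smooth 1-periodic $p$ with
$$m_0\le p\le M_0,\qquad\int_0^1p=1,\qquad\int_0^1p^2>\frac92.$$
Let $\chi$ be periodic with $\chi''=p-1$, and for large $n$ take
$$u(y)=y^2/2+n^{-2}\chi(ny).$$
This potential is admissible, with $h(y)=p(ny)$ and $M/m\le\kappa$. A direct computation gives
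$$(2h-L)\big(\tfrac12+n^{-2}\chi(ny)\big)=1+O\big((1+|y|)/n\big).$$
Since $2h-L\ge2m_0$, it follows that $\|\psi-\frac12\|_{L^2(\mu)}=O(1/n)$. The density of $\mu$ relative to the standard Gaussian tends uniformly to one. Hence $\bar h\to1$ and $\mu(h^2)\to\int_0^1p^2$. By (16), $R(0)\to\frac29\int_0^1p^2>1$. ∎

The potentials in this proof have oscillating second derivatives, but chaos does not require oscillation.

**Example 11 (Smoothed elastic net).** Let $u(y)=y^2/2+\sqrt{y^2+s^2}$ with $0<s\le1$. This is a ridge penalty plus a smoothed $\ell_1$ penalty, and it is admissible. Since $|u'(y)-y|\le1$, the mean $\bar h=\mu(u'^2)$ is bounded uniformly in $s$. By Itô's formula,
$$\mathbb E_y\int_0^1h(Y_t)\,dt=\mathbb E_y\Big[u(Y_1)-u(y)+\int_0^1u'(Y_t)^2dt\Big]\le C$$
uniformly in $s$ and $|y|\le1$. The Feynman–Kac formula and Jensen's inequality give $\psi\ge e^{-2C}$ on $[-1,1]$. On $[-s,s]$ we have $h\ge2^{-3/2}/s$, so (16) gives $R(0)\ge c_2/s$ for a constant $c_2>0$. For every sufficiently small $s$, the sampler is therefore chaotic in high dimension.

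## 6 Conclusion

Strong log-concavity does not make the maps of Markovic and Sepehri contract. For admissible product targets in high dimension, the sampler synchronizes when $R(0)<1$ and is chaotic when $R(0)>1$. The condition number alone guarantees synchronization exactly up to $8+3\sqrt7$. The law of the chain converges to the target in both regimes. What fails under chaos is the merging of runs with a shared seed, and with it sampling by backward iteration.

We have not determined the smallest dimension in which chaos occurs, or the threshold for targets that are not products.

## Appendix A. Proofs

**Proof of Lemma 9.** Only the direction of $v$ matters, so we take $v=z/\sqrt d$ with $z$ standard Gaussian. We use three facts repeatedly:

- $|v|^{\pm1}=O_*(1)$.
- $\sum|\delta_i|\le\sqrt d$.
- For a deterministic vector $p$, both $\sum p_iz_i$ and $\sum p_i(z_i^2-1)$ are $O_*(|p|)$.

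Put $H=\mathrm{diag}(h(x_i))$, $g=\nabla U(x)/\sqrt d$, $\hat g=g/|g|$ and $Z=z\cdot\hat g$. Since $x$ is typical, $|g|=1+O(\varepsilon)$ and $\sum\hat g_i^4=O(1/d)$. In particular $\max_i|\hat g_i|=O(\varepsilon)$. For a function $G$ of $(Z,E)$ and deterministic vectors $p,q$,
$$\begin{aligned}\mathbb E[G\,z\cdot p]&=\mathbb E[GZ]\,\hat g\cdot p,\\ \mathbb E[G\,(z\cdot p)(z\cdot q)]&=\mathbb E[G]\,p\cdot q+\mathbb E[G(Z^2-1)]\,(\hat g\cdot p)(\hat g\cdot q).\end{aligned}\tag{17}$$

*The step length.* We have $\Phi'(0)=|g|Z$ and $\Phi''(t)=\sum h(x_i+tv_i)v_i^2\ge m|v|^2$. Hence $\tau=O_*(1)$ by (2). Since $h$ is Lipschitz and $x$ is typical,
$$\sup_{[0,\tau]}|\Phi''-1|=O_*(\varepsilon).$$
Integrating $\Phi''$ and $(\Phi'^2)'=2\Phi'\Phi''$ gives
$$t_*=\frac{|g|Z_-}{q_1},\qquad\Phi'(\tau)^2=|g|^2Z_+^2+2Eq_2,\qquad\tau-t_*=\frac{\Phi'(\tau)-|g|Z_+}{q_3},$$
where $q_1,q_2,q_3$ are values of $\Phi''$ on $[0,\tau]$. Define
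$$\rho=\sqrt{Z_+^2+2E},\qquad\xi_0=\frac{\rho-Z}2,\qquad c_0=\frac12\Big(1-\frac{Z_+}\rho\Big),\qquad t_0=\xi_0+\frac{Z_-}2.$$
The ratio $\Phi'(\tau)/\rho$ lies between $|g|$ and $\sqrt{q_2}$, so it and its reciprocal are $1+O_*(\varepsilon)$. Consequently $\xi=\tau/2$, $\beta$ and $\bar t=(t_*+\tau)/2$ differ from $\xi_0$, $c_0$ and $t_0$, respectively, by $O_*(\varepsilon)$.

We need five moments. Given $Z<0$, the variables $|Z|$ and $\rho$ are independent, with $\mathbb EZ^2=1$, $\mathbb E\rho^2=2$ and $\mathbb E|Z|\rho=1$. Given $Z>0$, the variable $\rho$ is the length of a standard Gaussian vector in $\mathbb R^3$, and $Z/\rho$ is uniform on $(0,1)$ and independent of $\rho$. These facts give the following expectations.

| | $c_0$ | $c_0^2$ | $\xi_0^2$ | $c_0(Z^2-1+Z\xi_0)$ | $c_0t_0(Z+\xi_0)$ |
|---|---|---|---|---|---|
| given $Z<0$ | $1/2$ | $1/4$ | $5/4$ | $-1/2$ | $1/8$ |
| given $Z>0$ | $1/4$ | $1/12$ | $1/4$ | $-1/16$ | $5/32$ |
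| overall | $a$ | $b$ | $2a$ | $-2a^2$ | $a^2$ |

*The update.* By (3), the new state is
$$x_i'=x_i+\xi z_i/\sqrt d,\qquad\delta_i'=\delta_i-\sigma z_i/d,\qquad\sigma=\beta\,z^T\bar H\delta.$$
The matrix $\bar H$ is diagonal, with $\bar H_{ii}=h(x_i)+\bar t\,h'(x_i)z_i/\sqrt d+O(\tau^2z_i^2/d)$. Therefore
$$\sigma=\sigma_0+O_*(\varepsilon),\qquad\sigma_0=c_0\big(z\cdot H\delta+t_0A(h')\big)=O_*(1).$$
Note also that $\hat g\cdot H\delta=A(u'h)+O(\varepsilon)$ and $\Omega=O(1)$.

By (3), $\partial\xi/\partial v_i=-\beta u'(x_i)+O_*(d^{-1/2})$. Almost every line parallel to the $i$th axis avoids $v=0$, so Gaussian integration by parts applies and gives
$$d\,\mathbb E[\xi v_i]=-u'(x_i)\,\mathbb E\beta+O(d^{-1/2}).$$
Moreover $\mathbb E\beta=a+O(\varepsilon)$, and $\mathbb E[\xi^2z_i^2]=2a+O(\varepsilon)$ by (17). For $\phi\in\mathcal C$, Taylor's formula now gives, uniformly in $i$,
$$d\,\mathbb E[\phi(x_i')-\phi(x_i)]=aL\phi(x_i)+O(\varepsilon).\tag{18}$$

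*Part (a).* We have $\Delta|\delta|^2=-2\sigma\,z\cdot\delta/d+\sigma^2|z|^2/d^2=O_*(1/d)$.

*Part (b).* Write
$$\Delta A(\phi)=\frac1{\sqrt d}\sum_i\delta_i\big(\phi(x_i')-\phi(x_i)\big)-\frac\sigma d\cdot\frac1{\sqrt d}\sum_iz_i\phi(x_i').$$
The first term equals $d^{-1}\xi\sum\delta_i\phi'(x_i)z_i+O_*(1/d)$, so it is $O_*(1/d)$. By (18), its mean is $(aA(L\phi)+O(\varepsilon))/d$.

For the second term put $p_i=\phi(x_i)/\sqrt d$. Then
$$\frac1{\sqrt d}\sum_iz_i\phi(x_i')=z\cdot p+\xi_0\,\mu(\phi')+O_*(\varepsilon),$$
so the second term is also $O_*(1/d)$. We have $p\cdot H\delta=A(h\phi)$, $\hat g\cdot p=\mu(u'\phi)+O(\varepsilon)$ and $\mu(\phi')=\mu(u'\phi)$. By (17) and the table,
$$\mathbb E\big[\sigma_0\big(z\cdot p+\xi_0\mu(\phi')\big)\big]=aA(h\phi)+\mu(u'\phi)\big(-2a^2A(u'h)+a^2A(h')\big)+O(\varepsilon).$$
Subtracting this from $aA(L\phi)$ gives $A(\mathcal B\phi)+O(\varepsilon)$.

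*Part (c).* Put $q_i=\delta_i^3\mathbf 1\{i\notin I\}$. Then $\Delta\Gamma=-4\sigma\,z\cdot q/d+O_*(d^{-2})$. We have $|q|\le1$ and $|\hat g\cdot q|\le\max_i|\hat g_i|=O(\varepsilon)$. So (17) gives
$$\mathbb E[\sigma\,z\cdot q]=a\sum_{i\notin I}h(x_i)\delta_i^4+O(\varepsilon)\ge-C\varepsilon.$$

*Part (d).* Write
$$\Delta Q=\sum_{i\notin I}\delta_i^2\big(w(x_i')-w(x_i)\big)-\frac{2\sigma}d\sum_iW_i(x_i')\delta_iz_i+\frac{\sigma^2}{d^2}\sum_iW_i(x_i')z_i^2.$$
The first term is $\xi d^{-1/2}\sum_{i\notin I}\delta_i^2w'(x_i)z_i+O_*(1/d)$, which is $O_*(\sqrt{\Gamma/d}+1/d)$. Its mean is given by (18).

For the other two terms put $p_i=W_i(x_i)\delta_i$ and $s=d^{-1/2}\sum W_i'(x_i)\delta_i=O(1)$. Since $|I|\le\sqrt d$,
$$\sum_iW_i(x_i')\delta_iz_i=z\cdot p+s\xi_0+O_*(\varepsilon),\qquad\frac1d\sum_iW_i(x_i')z_i^2=\mu(w)+O_*(\varepsilon).$$
Both terms are thus $O_*(1/d)$, which proves the second moment bound. Finally, (17) gives
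$$\mathbb E[\sigma_0(z\cdot p+s\xi_0)]=a\,p\cdot H\delta+O(\Omega+\varepsilon),\qquad\mathbb E\sigma_0^2=b|H\delta|^2+O(\Omega+\varepsilon).$$
Adding the three means proves the formula for $\mathbb E\Delta Q$. ∎
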